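\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\ATE}{\theta_{\mathrm{ATE}}}
\newcommand{\ETT}{\theta_{\mathrm{ETT}}}

\title{\bf\Large A Short Proof of Identification of Long-Term Causal Effects\\ from Combined Experimental and Observational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of a long-term causal effect from a short experiment and a confounded observational study. Ghassami, Liu, Yang, Richardson, Shpitser and Tchetgen Tchetgen showed that the average effect and the effect on the treated are identified under equi-confounding, with a bespoke instrument, or with a proxy of the latent confounder. We prove this result, with the same assumptions and formulae, from two one-line lemmas. The first says that the bias of an imputation is the fraction imputed times the mean error. It gives the equi-confounding formula, and it reduces every bespoke instrument formula to drawing a line through two points. The second gives both proximal formulae, by exchanging the roles of the proxy and the short-term outcome. The proof needs no reparametrization of the outcome regression and no manipulation of latent densities.
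\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomization removes confounding, but an experiment often ends years before the outcome of interest can be measured. Observational records may contain that outcome, but the treatment in them was not randomized. \cite{athey} combined the two sources through a short-term outcome recorded in both, assuming that its potential value accounts for all confounding of the long-term outcome.

The main result of \cite{ghassami} is that this assumption can be replaced by any one of three others: equi-confounding, a bespoke instrumental variable (BSIV), or a proxy of the latent confounder. The result consists of their Theorems 2--5 for the effect of treatment on the treated (ETT), together with the counterparts for the average treatment effect (ATE). The second and third approaches have two versions each, so there are five sets of assumptions and ten formulae, proved by several separate calculations. This leads to the question that we address: \emph{How much of that calculation is needed?}

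For the first two approaches, we impute the missing potential change from the short-term to the long-term outcome. The resulting bias is proportional to the fraction of subjects imputed. Under equi-confounding the constant of proportionality is zero. A BSIV moves the fraction without moving the constant, so we can \emph{extrapolate to the point where nobody is imputed}. The two versions of the BSIV approach are two choices of imputation, and one argument covers both versions and both estimands.

For the third approach, we write the counterfactual mean as the inner product of the outcome with a latent inverse probability weight. The outcome bridge function replaces the first factor, and the treatment bridge function replaces the second. One lemma justifies both replacements.

The ingredients are classical, and Section~\ref{sec:earlier} credits them. Our contribution is the reduction of all five cases to these two steps. We use no result of earlier papers in the proofs. We treat identification only, and do not revisit the estimators of \cite{ghassami}.

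Section~\ref{sec:desc} sets up the problem, and Section~\ref{sec:earlier} reviews the existing proofs. Sections~\ref{sec:equi}--\ref{sec:prox} take the three approaches in turn, and Section~\ref{sec:conc} concludes. The Supplementary Materials contain the ATE formulae, two examples, and all the proofs, which take about a page.

\section{Problem Description}
\label{sec:desc}

The variables are a binary treatment $A$, covariates $X$, a short-term outcome $M$, a long-term outcome $Y$, latent confounders $U$, and a domain indicator $G\in\{O,E\}$. All take values in standard Borel spaces. We see $(A,X,M)$ in the experiment ($G=E$) and $(A,X,M,Y)$ in the observational domain ($G=O$). \emph{Throughout, $\E$ and $p$ are conditional on $G=O$, while $\E_E$ and $p_E$ are conditional on $G=E$.} With $M^{(a)}$ and $Y^{(a)}$ denoting potential outcomes, the targets are
\[
\ATE=\E[Y^{(1)}-Y^{(0)}],\qquad \ETT=\E[Y^{(1)}-Y^{(0)}\mid A=1].
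\]
We assume consistency, $(M,Y)=(M^{(A)},Y^{(A)})$, and positivity: given almost any covariate value of the observational domain, each value of $(A,G)$ has positive probability. Each $Y^{(a)}$ is integrable, and expectations that appear in a statement are understood to exist. The following assumptions are for both $a\in\{0,1\}$.

\begin{assumption}[Latent Exchangeability]
\label{as:latent}
$A\independent\{Y^{(a)},M^{(a)}\}\mid\{X,U,G\}$.
\end{assumption}
\begin{assumption}[Internal Validity]
\label{as:int}
$A\independent\{Y^{(a)},M^{(a)}\}\mid\{X,G=E\}$.
\end{assumption}
\begin{assumption}[External Validity]
\label{as:ext}
$G\independent\{Y^{(a)},M^{(a)}\}\mid X$.
\end{assumption}

Put $\mu_a(X)\coloneqq\E[Y^{(a)}\mid X]$ and $\pi(X)\coloneqq p(A=1\mid X)$. Since $Y-Y^{(0)}=A(Y^{(1)}-Y^{(0)})$,
\begin{equation}
\label{eq:targets}
\ATE=\E[\mu_1(X)-\mu_0(X)],\qquad
\ETT=\frac{\E[Y]-\E[\mu_0(X)]}{p(A=1)}
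=\E\Big[\frac{\E[Y\mid X]-\mu_0(X)}{\pi(X)}\,\Big|\,A=1\Big].
\end{equation}
It therefore suffices to identify $\mu_a$ for one \emph{fixed} level $a$, and we state the remaining assumptions for that level. The ETT needs them for $a=0$, and the ATE for both levels.

The experiment enters through a single identity. By Assumption~\ref{as:ext}, and then by Assumption~\ref{as:int} and consistency,
\begin{equation}
\label{eq:transport}
\E[f(M^{(a)},X)\mid X]=\E_E[f(M^{(a)},X)\mid X]=\E_E[f(M,X)\mid A=a,X].
\end{equation}

\section{The Proofs of \cite{ghassami}}
\label{sec:earlier}

For the first two approaches, \cite{ghassami} begin by solving a mixture equation for the mean of $M^{(a)}$ in the opposite treatment arm. With a BSIV, they then reparametrize the regression of $Y-M$, following \cite{robins} and \cite{ttv}. This gives four equations in five unknowns, which they solve under each of two homogeneity conditions. For the ATE they set up a second system, solve it twice more, and recombine the effects on the treated and the untreated. A reparametrization of this kind is also used by \cite{dukes}, who develop the bespoke instruments of \cite{richardson}. Our proof dispenses with the mixture equation, both systems, and the recombination.

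For the third approach, their outcome bridge proof is a short completeness argument in the manner of \cite{miao}. Our proof of that case is the same in substance. Their treatment bridge proof, which extends \cite{cui}, is a separate computation that applies Bayes' rule repeatedly to counterfactual and latent densities. We replace it with a second use of the short argument. \cite{imbens} obtain related formulae through one lemma for each bridge, assuming that bridges exist at the latent level.

\medskip
\noindent{\bf Discussion of related ideas.}
Treating $Y-M$ as the outcome is the difference-in-differences device. It is used by \cite{ghassami}, and \cite{park} state equi-confounding in this form. Lemma~\ref{lem:impute} is a version of the textbook formula for nonresponse bias \citep{cochran}. That selection bias disappears at extreme propensities underlies identification at infinity \citep{heckman}, and linear extrapolation of arm-specific means in the propensity score appears in \cite{brinch}, within a latent index model. The two residuals in Section~\ref{sec:prox} are those with which \cite{kallus} describe bridge functions in a single domain. \cite{kawato} links the two domains through bounded test functions, as we do, in a different design.

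\section{Approach 1: Equi-Confounding by Imputation}
\label{sec:equi}

In this section and the next, the short-term potential outcomes are real and integrable. Define
\[
D\coloneqq Y-M,\quad D^{(a)}\coloneqq Y^{(a)}-M^{(a)},\quad
d_a(X)\coloneqq\E[D\mid A=a,X],\quad \eta_a(X)\coloneqq\E_E[M\mid A=a,X].
\]
By \eqref{eq:transport},
\begin{equation}
\label{eq:split}
\mu_a(X)=\eta_a(X)+\E[D^{(a)}\mid X].
\end{equation}
The variable $D^{(a)}$ is missing when $A\neq a$, so we replace it by an observable stand-in $V$.

\begin{lemma}
\label{lem:impute}
Let $V$ have a finite mean given $X$, and suppose that $\E[V-D^{(a)}\mid A=a,X]=0$. Then
\[
\E[V\mid X]=\E[D^{(a)}\mid X]+|\pi(X)-a|\,e(X),\qquad\text{where } e(X)\coloneqq\E[V-D^{(a)}\mid A\neq a,X].
\]
\end{lemma}

By consistency, the lemma applies to a subject's own change and to the mean change in arm $a$:
\begin{align}
V&=D, & e(X)&=\E[D^{(1-a)}-D^{(a)}\mid A\neq a,X]; \label{eq:own}\\
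V&=d_a(X), & e(X)&=\E[D^{(a)}\mid A=a,X]-\E[D^{(a)}\mid A\neq a,X]. \label{eq:mean}
\end{align}
The first error is a causal effect, and the second is a selection bias. Equi-confounding sets the second to zero.

\begin{assumption}[Conditional Additive Equi-Confounding]
\label{as:equi}
$\E[D^{(a)}\mid A=0,X]=\E[D^{(a)}\mid A=1,X]$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 2]{ghassami}}]
\label{thm:equi}
Assumptions \ref{as:int}, \ref{as:ext} and \ref{as:equi} imply $\mu_a(X)=\eta_a(X)+d_a(X)$. For $a=0$ this gives
\[
\ETT=\E[Y\mid A=1]+\E\Big[\frac{\E[M\mid A=0,X]-\eta_0(X)}{\pi(X)}-\E[Y\mid A=0,X]\,\Big|\,A=1\Big].
\]
\end{theorem}

\begin{remark}
If Assumption~\ref{as:equi} holds without conditioning on $X$, then $\E[D^{(a)}]=\E[D\mid A=a]$. Averaging \eqref{eq:split} gives the unconditional variant, $\E[Y^{(a)}]=\E[\eta_a(X)]+\E[D\mid A=a]$.
\end{remark}

\section{Approach 2: Bespoke IV by Extrapolation}
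\label{sec:bsiv}

Now the covariates are $(B,X)$, where $B$ is binary and takes both values with positive probability given $X$. Everything above, including Assumptions \ref{as:int} and \ref{as:ext}, is read with $(B,X)$ in place of $X$. Write $\pi_b\coloneqq\pi(b,X)$.

\begin{assumption}[Relevance]
\label{as:rel}
$\pi_0\neq\pi_1$ almost surely.
\end{assumption}
\begin{assumption}[Equi-Association]
\label{as:assoc}
$\E[D^{(a)}\mid B,X]$ does not depend on $B$.
\end{assumption}
\begin{assumption}[Homogeneous Effect Contrast]
\label{as:effect}
$\E[D^{(1)}-D^{(0)}\mid A\neq a,B,X]$ does not depend on $B$.
\end{assumption}
\begin{assumption}[Homogeneous Bias Contrast]
\label{as:bias}
$\E[D^{(a)}\mid A=1,B,X]-\E[D^{(a)}\mid A=0,B,X]$ does not depend on $B$.
\end{assumption}

The last two assumptions say the same thing about the two stand-ins: the error $e$ is free of $B$. The mean of $V$ is then a linear function of the propensity score. We observe the line at $\pi_0$ and $\pi_1$, and we want its value at $a$.

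\begin{theorem}[{\citealp[Theorem 3]{ghassami}}]
\label{thm:bsiv}
Let Assumptions \ref{as:int}, \ref{as:ext}, \ref{as:rel} and \ref{as:assoc} hold. Suppose that either
\begin{itemize}
\item[(a)] Assumption \ref{as:effect} holds and $v_b\coloneqq\E[D\mid B=b,X]$, or
\item[(b)] Assumption \ref{as:bias} holds and $v_b\coloneqq d_a(b,X)$.
\end{itemize}
Then
\begin{equation}
\label{eq:line}
\mu_a(B,X)=\eta_a(B,X)+v_B+(a-\pi_B)\,s_a,\qquad\text{where } s_a\coloneqq\frac{v_1-v_0}{\pi_1-\pi_0}.
\end{equation}
For $a=0$ this gives, in cases (a) and (b) respectively,
\begin{align*}
\ETT&=\E\Big[s_0-\frac{\eta_0(B,X)}{\pi_B}\,\Big|\,A=1\Big]+\frac{\E[M]}{p(A=1)},\\
\ETT&=\E\Big[d_1(B,X)-d_0(B,X)+s_0+\frac{\E[M\mid B,X]-\eta_0(B,X)}{\pi_B}\,\Big|\,A=1\Big].
\end{align*}
\end{theorem}

\begin{remark}
If $B$ is not binary, any two values with different propensities determine the line. Since the arms are handled separately, the ATE is also identified when (a) holds for one level and (b) for the other.
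\end{remark}

\section{Approach 3: Proximal Data Fusion by Symmetry}
\label{sec:prox}

Here the observational domain also records a variable $Z$, and positivity includes $0<p(A=1\mid U,X)<1$.

\begin{assumption}[Proxy]
\label{as:proxy}
$Z\independent\{M,Y\}\mid\{U,X,A,G=O\}$.
\end{assumption}

Fix a stratum $X=x$; all conditions below are required for almost every $x$. Write
\[
\E_a[\,\cdot\,]\coloneqq\E[\,\cdot\mid A=a,X=x],\qquad \rho\coloneqq p(A=a\mid x),\qquad w(U)\coloneqq 1/p(A=a\mid U,x).
\]
By Assumption~\ref{as:latent}, $I(A=a)w(U)$ has mean one given $(U,M^{(a)},Y^{(a)})$ in this stratum. Consistency then gives the usual weighting identity
\begin{equation}
\label{eq:ipw}
\E[f(M^{(a)},Y^{(a)})\mid x]=\rho\,\E_a[w(U)f(M,Y)].
\end{equation}
In particular $\mu_a(x)=\rho\,\E_a[w(U)Y]$. The next lemma lets us replace either factor. Call $S$ \emph{complete for $U$} under a given law if every square-integrable $g(U)$ with conditional mean zero given $S$ vanishes almost surely.

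\begin{lemma}
\label{lem:complete}
Under the law of $\E_a$, let $S$ be complete for $U$. Let $R$ be integrable, with $\E_a[R\mid U]$ square-integrable, $R\independent S\mid U$ and $R\independent T\mid U$. If $\E_a[R\mid S]=0$, then $\E_a[R\mid T]=0$.
\end{lemma}

\begin{assumption}[Outcome Bridge]
\label{as:h}
Under the law of $\E_a$, $Z$ is complete for $U$, and some function $h$ satisfies $\E_a[Y\mid Z]=\E_a[h(M,a,x)\mid Z]$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 4]{ghassami}}]
\label{thm:h}
Assumptions \ref{as:latent}--\ref{as:ext}, \ref{as:proxy} and \ref{as:h} imply $\mu_a(X)=\E_E[h(M,a,X)\mid A=a,X]$. For $a=0$ this gives
\[
\ETT=\frac{\E[Y]-\E\big[\E_E[h(M,0,X)\mid A=0,X]\big]}{p(A=1)}.
\]
\end{theorem}

\subsection{The Alternative Proximal Formula}

\begin{assumption}[Treatment Bridge]
\label{as:q}
Under the law of $\E_a$, $M$ is complete for $U$, and some function $q$ satisfies
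\[
\E_a[q(Z,a,x)\mid M]=\frac{1}{\rho}\cdot\frac{p_E(M\mid A=a,x)}{p(M\mid A=a,x)}.
\]
\end{assumption}

The density ratio is a Radon--Nikodym derivative, and the proof shows that it exists.

\begin{theorem}[{\citealp[Theorem 5]{ghassami}}]
\label{thm:q}
Assumptions \ref{as:latent}--\ref{as:ext}, \ref{as:proxy} and \ref{as:q} imply $\mu_a(X)=\E[I(A=a)\,Y q(Z,a,X)\mid X]$. For $a=0$ this gives
\[
\ETT=\frac{\E[Y]-\E[I(A=0)\,Yq(Z,0,X)]}{p(A=1)}.
\]
\end{theorem}

\begin{remark}
\label{rmk:L2}
Completeness is applied to one function in each theorem: $\E_a[Y-h(M,a,x)\mid U]$ in Theorem~\ref{thm:h}, and $\E_a[q(Z,a,x)\mid U]-w(U)$ in Theorem~\ref{thm:q}. Each theorem is read with its function square-integrable. The original proofs apply completeness to the same two functions, so they tacitly use the same convention. Supplementary Material~\ref{supp:L2} shows that both statements are false without it.
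\end{remark}

\section{Conclusion and Discussion}
\label{sec:conc}

In all three approaches the experiment supplies only the law of $M^{(a)}$ given the covariates. The rest is an argument about one counterfactual mean in the observational domain. The additive approaches correct an imputation, and the proximal approach replaces one factor of a weighted mean.

The proof also bears on the choice among the approaches. Equi-confounding sets the slope in case (b) of Theorem~\ref{thm:bsiv} to zero, whereas a BSIV measures it. By \eqref{eq:line}, an error in $v_1-v_0$ is then multiplied by $|a-\pi_B|/|\pi_1-\pi_0|$. This factor is identified, so an analyst can see in advance how long an extrapolation a proposed instrument requires.

\newpage
\begin{center}
{\Large\bf SUPPLEMENTARY MATERIALS}
\end{center}
\appendix

\section{Identification of ATE}
\label{supp:ate}

Suppose that the assumptions of a theorem hold for both levels. Substituting its expression for $\mu_a$ into \eqref{eq:targets} gives the ATE formulae of \cite{ghassami}. With covariate arguments omitted in the first three, they are:
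\begin{align*}
&\text{Theorem \ref{thm:equi}:} & \ATE&=\E[\eta_1-\eta_0+d_1-d_0],\\
&\text{Theorem \ref{thm:bsiv}(a), where $s_0=s_1$:} & \ATE&=\E[\eta_1-\eta_0+s_0],\\
&\text{Theorem \ref{thm:bsiv}(b):} & \ATE&=\E[\eta_1-\eta_0+d_1-d_0+\pi_Bs_0+(1-\pi_B)s_1],\\
&\text{Theorem \ref{thm:h}:} & \ATE&=\E\big[\E_E[h(M,1,X)\mid A=1,X]-\E_E[h(M,0,X)\mid A=0,X]\big],\\
&\text{Theorem \ref{thm:q}:} & \ATE&=\E[(2A-1)\,Yq(Z,A,X)].
\end{align*}
To compare case (b) with the original displays, note that their $E^O_{ab}(X)$ is $d_a(b,X)$ and their $P^O_{01}(X)-P^O_{00}(X)$ is $-(\pi_1-\pi_0)$. They also write out $d_1(B,X)-d_0(B,X)$ as an affine function of $B$, and $\E[M\mid B,X]$ as a mixture over the two arms.

\section{The Role of Square Integrability}
\label{supp:L2}

This section justifies Remark~\ref{rmk:L2} and is not used in the proofs. That completeness depends on the class of functions is well known; see, e.g., \cite{mattner}.

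There are no covariates. In the observational domain, let $p(A=1)=1/2$, and let $U$ have a positive mass function $p_a$ on $\{0,1,2,\dots\}$ in arm $a$. In the experiment, let $U$ have the same marginal law and let $A$ be an independent fair coin. Put $N=\max(U-\varepsilon,0)$, where $\varepsilon\sim\mathrm{Bernoulli}(2/3)$ is independent of $(U,A,G)$. Writing $\lambda=gp_a$, the equation $\E_a[g(U)\mid N]=0$ reads
\[
3\lambda(0)+2\lambda(1)=0,\qquad \lambda(n)+2\lambda(n+1)=0\quad(n\geq1).
\]
Its solutions are the multiples of $\nu$, where $\nu(0)=1/3$ and $\nu(u)=(-1/2)^u$ for $u\ge1$. Note that $\sum_u\nu(u)=0$. Thus $N$ is complete for $U$ in arm $a$ whenever $\sum_u\nu(u)^2/p_a(u)=\infty$. This holds for both arms in both examples below, as do Assumptions \ref{as:latent}--\ref{as:ext} and \ref{as:proxy}.

\begin{example}
Let $p_0(u)=3\cdot4^{-u-1}$ and $p_1(u)=\{p_0(u)+I(u=0)\}/2$. Take $Z=N$, $M^{(0)}=M^{(1)}=Y^{(1)}=0$, and the integrable outcome $Y^{(0)}=\nu(U)/p_0(U)$. Then $h=0$ solves the outcome bridge equation, but $\E[Y^{(0)}]=1/9$.
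\end{example}

\begin{example}
Let $p_0(u)=c\{\nu^-(u)+4^{-u}\}$ and $p_1(u)=c\{\nu^+(u)+4^{-u}\}$, where $\nu^\pm$ are the positive and negative parts of $\nu$ and $c$ is the common normalizing constant. Take $Z$ constant, $M^{(a)}=N$ and $Y^{(a)}=I(U\text{ is even})$. Since $p_1-p_0=c\nu$, the law of $M$ is the same in both arms of both domains, so $q=2$ solves the treatment bridge equation. The formula of Theorem~\ref{thm:q} returns $\E[Y\mid A=a]$. These two values differ by $c\sum_u\nu^+(u)>0$, but $\ATE=0$.
\end{example}

\section{Proofs}
\label{supp:proofs}

\subsection{Proofs of Section \ref{sec:equi}}

\begin{proof}[Proof of Lemma \ref{lem:impute}]
Split $\E[V-D^{(a)}\mid X]$ over the two arms. Arm $a$ contributes zero, and the other arm has probability $|\pi(X)-a|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equi}]
By Assumption~\ref{as:equi}, $e=0$ in \eqref{eq:mean}. Hence $\E[D^{(a)}\mid X]=d_a(X)$, and \eqref{eq:split} gives $\mu_a$. For the ETT, insert into \eqref{eq:targets} the resulting identity
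\[
\E[Y\mid X]-\mu_0(X)=\pi(X)\big\{\E[Y\mid A=1,X]-\E[Y\mid A=0,X]\big\}+\E[M\mid A=0,X]-\eta_0(X).\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:bsiv}}

\begin{proof}[Proof of Theorem \ref{thm:bsiv}]
Fix $X$. Take $V$ from \eqref{eq:own} in case (a) and from \eqref{eq:mean} in case (b), so that $\E[V\mid B,X]=v_B$. By assumption, neither $m\coloneqq\E[D^{(a)}\mid B,X]$ nor $e$ depends on $B$. Since $|\pi_b-a|=(1-2a)(\pi_b-a)$, Lemma~\ref{lem:impute} gives
\[
v_b=m+(1-2a)\,e\,(\pi_b-a),\qquad b=0,1.
\]
So the points $(\pi_0,v_0)$, $(\pi_1,v_1)$ and $(a,m)$ lie on one line. As $\pi_0\neq\pi_1$, its slope is $s_a$. Hence $m=v_B+(a-\pi_B)s_a$, and \eqref{eq:split} gives \eqref{eq:line}.

For the ETT, insert into \eqref{eq:targets} the resulting identity
\[
\E[Y\mid B,X]-\mu_0(B,X)=\big\{\E[D\mid B,X]-v_B\big\}+\pi_Bs_0+\E[M\mid B,X]-\eta_0(B,X).
\]
The term in braces is $0$ in case (a) and $\pi_B\{d_1(B,X)-d_0(B,X)\}$ in case (b). The term $\E[M\mid B,X]$ contributes $\E[M]/p(A=1)$.
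\end{proof}

\subsection{Proofs of Section \ref{sec:prox}}

We drop the arguments $(a,x)$ from $h$ and $q$. In both theorems the ETT formula is immediate from \eqref{eq:targets}.

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Let $g(U)=\E_a[R\mid U]$. Then $\E_a[g(U)\mid S]=\E_a[R\mid S]=0$, so $g(U)=0$ by completeness, and $\E_a[R\mid T]=\E_a[g(U)\mid T]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
By Assumptions \ref{as:proxy} and \ref{as:h}, Lemma~\ref{lem:complete} applies to $(R,S,T)=(Y-h(M),\,Z,\,w(U))$. Thus $\E_a[RT]=0$, and by \eqref{eq:ipw} and \eqref{eq:transport},
\[
\mu_a(x)=\rho\,\E_a[w(U)Y]=\rho\,\E_a[w(U)h(M)]=\E_E[h(M)\mid A=a,x].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
By \eqref{eq:transport} and \eqref{eq:ipw}, $\E_E[f(M)\mid A=a,x]=\rho\,\E_a[w(U)f(M)]$ for every bounded measurable $f$. So the density ratio in Assumption~\ref{as:q} exists and equals $\rho\,\E_a[w(U)\mid M]$, and the bridge equation says that $\E_a[q(Z)-w(U)\mid M]=0$. By Assumptions \ref{as:proxy} and \ref{as:q}, Lemma~\ref{lem:complete} applies to $(R,S,T)=(q(Z)-w(U),\,M,\,Y)$. Thus $\E_a[RT]=0$, and
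\[
\mu_a(x)=\rho\,\E_a[w(U)Y]=\rho\,\E_a[q(Z)Y]=\E[I(A=a)\,Yq(Z)\mid x].\qedhere
\]
\end{proof}

\end{document}
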